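# Which Linear Controllers Are Determined by Their Cost Distribution? Identifiability and a Stein Phenomenon in Distributional Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the law of the cumulative cost in a finite-horizon linear quadratic Gaussian problem reveals the linear feedback that produced it. The competitors are all randomized, history-dependent policies. We prove that a linear feedback is identifiable if and only if no policy has a stochastically smaller cost. The feedbacks with this property form a single curve, that of the risk-sensitive Riccati controllers. At the endpoint of the curve, an $H_\infty$-optimal controller, a Stein phenomenon occurs: for $d$ independent copies of a scalar system the endpoint is identifiable when $d\le2$ and strictly dominated when $d\ge3$. For general systems the threshold is a multiplicity of two or four, according to an explicit criterion. For nonzero feedbacks off the curve, we characterize by a tail condition the policies that can occur as part of an exact match.

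**Key words:** Distributional MDPs, Identifiability, Stochastic dominance, Risk-sensitive control, Stein phenomenon

## 1. Introduction

In a distributional Markov Decision Process the controller tries to give the cumulative reward a prescribed law. Bäuerle and Vasileiadis (2026) call such problems *MDPs of the third kind* and treat them by gradient descent on a characteristic-function loss. One application they propose is to imitate an agent whose outcomes are visible but whose actions are not.

In their linear quadratic experiment the target law is generated by the feedback $a_t=-0.5\,s_t$. Ten training runs reproduce this law closely, but with policies that differ from each other and from the feedback. The structure of the solution set is left open. We ask for which feedbacks such an experiment is bound to recover the controller.

### 1.1 Motivation

**Problem 1.** Find all linear feedbacks that are determined, among all policies, by the law of their cumulative cost.

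Consider first the scalar model with horizon $T=4$,
$$s_0=0,\qquad s_{t+1}=s_t+a_t+\varepsilon_{t+1},\qquad C=\tfrac12\sum_{t=0}^{3}(s_t^2+a_t^2),$$
with standard normal noise and feedbacks $a_t=-K_ts_t$. The classical regulator $(K_1,K_2,K_3)=(\frac35,\frac12,0)$ is identifiable, because it is the only policy with the smallest mean cost. The same argument works for the unique optimizer of any expected utility.

In the other direction, the last action only adds cost. A controller who can make the cost stochastically smaller than the target can therefore spend the difference at the end and match the target exactly. So we have to decide which feedbacks can be improved at all cost levels simultaneously. By our main theorem, the identifiable feedbacks in this example are exactly
$$K_3=0,\qquad K_1=\frac{K_2(1+K_2)}{1+K_2-K_2^2},\qquad 0<K_2\le K_2^*\approx0.675 .$$

### 1.2 Extension to Higher Dimensions

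Now run $d$ independent copies of this system, use the same feedback in each, and add the costs. For $K_2<K_2^*$ the feedbacks on the curve remain identifiable for every $d$. The endpoint remains identifiable for $d=2$. For $d\ge3$ it does not: a policy that couples the independent systems has a strictly smaller value of $\mathbb P(C>x)$ for every $x>0$. The improvement in the tail comes from shrinking the actions by a term of James–Stein form.

### 1.3 Literature Review

The dynamic programming theory of distributional objectives is due to Bäuerle, Göll and Jaśkiewicz (2025). Lazzati and Metelli (2025) formulate imitation as matching of return distributions. These works construct a policy with a given return law and do not characterize when it is unique. Inverse optimal control, from Kalman (1964) to Cao, Cohen and Szpruch (2021), observes the policy and identifies the cost function. Here the cost function is known and the policy is hidden.

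Jacobson (1973) showed that exponential utilities of a quadratic cost are optimized by linear feedbacks; see also Whittle (1981). Identifiability in the interior of the curve is an immediate consequence, and we claim no novelty for it. Our contributions are the converse, the endpoint, where the exponential criterion is infinite for every policy, and the description of the exact matches. The link between risk-sensitive and $H_\infty$ control goes back to Glover and Doyle (1988). Chertkov, Kolokolov and Lebedev (2012) optimize large-deviation tails of the cost over stationary linear gains. Our comparison involves the entire finite-horizon law and nonlinear competitors.

The methods come from statistical decision theory, with the cost level $x$ as the unknown parameter and $\mathbb P(C>x)$ as the risk. The separation argument follows the complete class theory of Wald (1950). The analysis of the endpoint is modeled on Blyth (1951), Stein (1956), James and Stein (1961) and Brown (1971). Manski and Tetenov (2023) examine Stein's estimation problem under stochastic dominance, partly by simulation. In our problem the model is fully known and nothing is estimated. We are not aware of an earlier Stein phenomenon for the cost law of a known control system.

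### 1.4 Summary and Organization of the Article

Section 2 introduces the model and the curve of risk-sensitive feedbacks. Section 3 collects the policies used to improve a given feedback. Section 4 states and proves the classification and describes the exact matches. Section 5 treats examples. The proofs of the technical lemmas are in the Appendix.

## 2. The Problem and Assumptions

### 2.1 Problem Formulation

Let $T$ be the horizon and $n=T-1$. We write $|x|_M^2=x^\top Mx$, and $c$ denotes positive constants that may change from line to line. States $s_t\in\mathbb R^d$ and actions $a_t\in\mathbb R^{d'}$ satisfy
$$s_0=0,\qquad s_{t+1}=As_t+Ba_t+\varepsilon_{t+1},\qquad C=\tfrac12\sum_{t=0}^{n}\big(|s_t|_Q^2+|a_t|_N^2\big).$$
The cumulative reward is $-C$. The noise $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ is standard normal. A linear change of the state reduces any nondegenerate i.i.d. centered Gaussian noise to this case.

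**Assumption 1.** $T\ge4$, $Q\succ0$, $N\succ0$, $A$ is invertible and $B\neq0$.

This assumption holds throughout. A *policy* $\pi$ chooses $a_t$ measurably with respect to the $\sigma$-algebra $\mathcal F_t$ generated by $\varepsilon_1,\dots,\varepsilon_t$ and an independent uniform random variable. This covers all randomized history-dependent policies, with no integrability condition.

We write $C^\pi$ for the cost, $F_\pi$ for its distribution function and $\bar F_\pi=1-F_\pi$. Choosing among policies by a coin toss at time $0$ realizes convex combinations of their distribution functions. If $a_n=0$, then $F_\pi$ is continuous, as one sees by conditioning on $\mathcal F_{n-1}$.

A *linear feedback* $K=(K_1,\dots,K_n)$ is the policy $a_0=0$, $a_t=-K_ts_t$. A policy *equals* $K$ if it satisfies these equations almost surely. For the target generated by $K$, the loss of Bäuerle and Vasileiadis (2026) is
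$$\mathcal L(\pi)=\int_{\mathbb R}\big|\mathbb Ee^{-iuC^\pi}-\mathbb Ee^{-iuC^K}\big|^2w(u)\,du,$$
where we take $w$ integrable and strictly positive. Its zeros are the *exact matches*, that is, the policies with $F_\pi=F_K$. We call $K$

- *identifiable* if every exact match equals $K$;
- *admissible* if $F_\pi\ge F_K$ implies $F_\pi=F_K$.

Every policy has a randomized Markov version on the state space augmented by the accumulated cost, with the same joint law of state, accumulated cost and action at each time (Derman and Strauch, 1966; Bäuerle, Göll and Jaśkiewicz, 2025). Restricting to such policies therefore changes neither notion.

### 2.2 Risk-Sensitive Controls

For $\theta\in\mathbb R$ put $P_n=Q$, $S_n=N$ and $K_n^\theta=K_0^\theta=0$. Going backwards, as long as $I-\theta P_t\succ0$, define
$$D_t=(I-\theta P_t)^{-1},\qquad H_t=P_tD_t,\qquad S_{t-1}=N+B^\top H_tB,$$
and, for $t\ge2$,
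$$K^\theta_{t-1}=S_{t-1}^{-1}B^\top H_tA,\qquad P_{t-1}=Q+A^\top\big(P_t^{-1}-\theta I+BN^{-1}B^\top\big)^{-1}A. \tag{1}$$
Call $\theta$ *regular* if $I-\theta P_t\succ0$ for $t=n,\dots,1$, and in that case put $Z_\theta=\prod_{t=1}^n(\det D_t)^{1/2}$.

**Lemma 2.**

a) The regular values form an interval $(-\infty,\theta^*)$ with $0<\theta^*<\infty$. In a neighborhood of $\theta^*$ we still have $I-\theta P_t\succ0$ for $t\ge2$, so $P_t$, $S_t$ and $K_t^\theta$ are defined and smooth there for $t\ge1$.

b) At $\theta^*$ the matrix $I-\theta P_1$ is positive semidefinite, with a kernel of dimension $m\ge1$. As $\delta=\theta^*-\theta\downarrow0$, we have $\|D_1\|=O(1/\delta)$ and $Z_\theta\asymp\delta^{-m/2}$.

c) The feedbacks $K^\theta$, $\theta\le\theta^*$, are nonzero and pairwise distinct. Each $A-BK_t^\theta$ is invertible, and
$$S_{n-1}\,\partial_\theta K_{n-1}^\theta=B^\top H_n^2(A-BK^\theta_{n-1}). \tag{2}$$

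A star denotes the value at $\theta^*$. In particular $K^*$ is the *critical feedback*, with cost $C^*$ and distribution function $F_*$. Let $\dot K_t$ be the derivative of $K_t^\theta$ at $\theta^*$. A *worst-case path* is a sequence with
$$s_1\in\ker(I-\theta^*P_1^*),\qquad s_{t+1}=D_{t+1}^*(A-BK_t^*)s_t .$$
Define
$$k=\begin{cases}2&\text{if }\dot K_ts_t=0\text{ for all }t\text{ and all worst-case paths},\\ 1&\text{otherwise.}\end{cases}$$
By Lemma 2c), $k=1$ whenever $B$ has rank $d$.

### 2.3 Some Implications

For any policy and $\theta<\theta^*$ put
$$\mu_t=As_t+Ba_t,\quad \zeta_{t+1}=D_{t+1}^{-1/2}(s_{t+1}-D_{t+1}\mu_t),\quad u_t=a_t+K_t^\theta s_t,\quad X_\theta=\tfrac12\sum_{t=0}^n|u_t|^2_{S_t},$$
and let $U_\theta(x)=\int_0^xe^{\theta y}dy$. The next lemma is Jacobson's theorem in the form we need.

**Lemma 3.** For every policy and $\theta<\theta^*$,
$$|\varepsilon|^2-2\theta C=|\zeta|^2-2\theta X_\theta. \tag{3}$$
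The formula $d\mathbb P_\theta=Z_\theta^{-1}e^{\theta(C-X_\theta)}d\mathbb P$ defines a probability measure which agrees with $\mathbb P$ on $\mathcal F_0$ and under which $\zeta_{t+1}$ is standard normal and independent of $\mathcal F_t$. In particular,
$$\mathbb Ee^{\theta C}=Z_\theta\,\mathbb E_\theta e^{\theta X_\theta}, \tag{4}$$
and $K^\theta$ is the only policy that minimizes $\mathbb EU_\theta(C)$.

If $a_0=0$, then $|\zeta_1|^2=s_1^\top(I-\theta P_1)s_1$. With this reading, (3) extends by continuity to $\theta=\theta^*$.

**Lemma 4.** Suppose that $\pi$ has $a_n=0$ and $F_\pi\ge F_K$. Then $\pi$ can be turned into an exact match by changing only $a_n$. If $F_\pi\ne F_K$, then $K$ is not identifiable.

*Proof.* The function $F_K$ is continuous and strictly increasing on $[0,\infty)$, and $F_\pi(C^\pi)$ is uniform. So $C'=F_K^{-1}(F_\pi(C^\pi))$ has distribution function $F_K$, is known at time $n$, and satisfies $C'\ge C^\pi$. Take $a_n=\sqrt{2(C'-C^\pi)}\,e$ with $|e|_N=1$. If $F_\pi\neq F_K$, the choices $e$ and $-e$ give two exact matches, and at most one of them equals $K$. ∎

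## 3. Improving a Linear Feedback

Fix a linear feedback $K$ and write $\Delta_\pi=F_\pi-F_K$. We look for a policy with $\Delta_\pi>0$ on $(0,\infty)$. The two ends of this interval need separate constructions.

### 3.1 Small and Large Costs

We view a deterministic policy as a map $\varepsilon\mapsto a(\varepsilon)=(a_0,\dots,a_n)$, and write $a^K$, $a^\theta$, $a^*$ for the linear maps given by $K$, $K^\theta$, $K^*$. A deterministic policy is *tame* if $a_n=0$ and $a-a^*$ is bounded.

**Lemma 5.**

a) If two deterministic policies agree for small $|\varepsilon|$, their distribution functions agree near $0$.

b) There is $\beta>\theta^*$ with $I-\beta Q\succ0$ such that $F_\pi(x)-F_{\pi'}(x)=O(e^{-\beta x})$ for any two tame policies that agree for large $|\varepsilon_1|$.

We fix this $\beta$. The next lemma is the source of the Stein phenomenon.

**Lemma 6.** If $m>2k$, there is a tame policy $\pi$ such that $F_\pi(x)-F_*(x)\ge c\,x^{m/2-1-k}e^{-\theta^*x}$ for all large $x$.

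**Lemma 7.** Suppose that $K\ne K^*$ or $m>2k$. There is a policy $\pi_e$ with $a_n=0$ such that $\Delta_e=\Delta_{\pi_e}$ has the following properties.

a) $\Delta_e(x)>0$ for small $x>0$, and $\Delta_e(x)\ge c\,x^{-1/2}e^{-\theta^*x}$ for large $x$.

b) If $K\ne K^*$, then $\Delta_e\sim F_*-F_K$ at infinity.

c) If $K\notin\{0,K^*\}$, then $\Delta_e\ge cF_K\bar F_K$ near $0$ and near infinity.

### 3.2 Intermediate Costs

Suppose now that $K_n=0$. First, every $K^\theta$ can be approximated without harm at either end.

**Lemma 8.** For each $\theta<\theta^*$ there are policies $\pi_{\theta,j}$, $j\in\mathbb N$, with $a_n=0$, such that $F_{\pi_{\theta,j}}=F_K$ near $0$, $F_{\pi_{\theta,j}}-F_*=O(e^{-\beta x})$, and
$$\lim_{j\to\infty}\mathbb EU_\theta(C^{\pi_{\theta,j}})=\mathbb EU_\theta(C^{K^\theta}).$$

Second, a *local modification* of $K$ adds $v\,1_\Omega(s_1,\dots,s_{n-1})$ to the action $a_{n-1}$. Here $v$ is a fixed vector and $\Omega$ is a bounded Borel set at positive distance from the origin. For such a policy $\Delta_\pi$ vanishes near $0$, and it is $O(e^{-\beta x})$ because $I-\beta Q\succ0$. Only for an exponential or linear utility can $K$ be optimal against all local modifications.

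**Lemma 9.** Let $g\neq0$ be a locally finite nonnegative measure on $(0,\infty)$ with $\int_1^\infty e^{-\beta x}g(dx)<\infty$. If $\int\Delta_\pi\,dg\le0$ for every local modification $\pi$, then $g(dx)=\gamma e^{\theta x}dx$ for some $\gamma>0$ and $\theta\in\mathbb R$.

## 4. Identifiability of the Policy

We need one more lemma, which complements Lemma 6.

**Lemma 10.** If $m\le2k$, every policy with $F_\pi\ge F_*$ equals $K^*$.

**Theorem 11 (Classification).** Under Assumption 1 the following are equivalent for a linear feedback $K$.

(i) $K$ is identifiable.

(ii) $K$ is admissible.

(iii) Either $K=K^\theta$ for some $\theta\in(-\infty,\theta^*)$, or $K=K^*$ and $m\le2k$.

If they fail, there is a policy with $a_n=0$ and $\mathbb P(C^\pi>x)<\mathbb P(C^K>x)$ for every $x>0$.

*Proof.* Assume (iii). Then $F_\pi\ge F_K$ forces $\pi$ to equal $K$. For $\theta<\theta^*$ this follows from Lemma 3, since $U_\theta$ is increasing, and for $K^*$ it is Lemma 10. Hence (i) and (ii) hold.

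Assume that (iii) fails. Then Lemma 7 applies. Choose a continuous function $\rho>0$ on $(0,\infty)$ that equals $\Delta_e$ near $0$ and near infinity. We show that some policy with $a_n=0$ satisfies
$$\Delta_\pi\ge c\rho\quad\text{on }(0,\infty). \tag{5}$$
This proves the last statement. It also shows that (ii) fails and, by Lemma 4, that (i) fails.

*Case $K_n\ne0$.* Let $\tilde K$ be $K$ with $K_n$ replaced by $0$. Then $\Delta_{\tilde K}(x)=\mathbb P(C^{\tilde K}\le x<C^K)>0$ for all $x>0$. The mixture $(1-\eta)\Delta_{\tilde K}+\eta\Delta_e$ satisfies (5) for small $\eta>0$.

*Case $K_n=0$.* Consider the family consisting of $\pi_e$, all local modifications and all $\pi_{\theta,j}$. By Lemmas 7 and 8, for each member the ratio $\Delta_\pi/\rho$ extends continuously to $[0,\infty]$, with the following boundary values.

| Policy | at $0$ | at $\infty$ |
|---|---|---|
| $\pi_e$ | $1$ | $1$ |
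| local modification | $0$ | $0$ |
| $\pi_{\theta,j}$ | $0$ | $1$ if $K\ne K^*$, and $0$ if $K=K^*$ |

If a finite convex combination of these ratios is strictly positive on $[0,\infty]$, the corresponding mixture satisfies (5). Suppose there is none. The Hahn–Banach theorem then separates their convex hull from the open cone of strictly positive functions in $C[0,\infty]$. So there is a probability measure $\nu$ on $[0,\infty]$ with $\int(\Delta_\pi/\rho)\,d\nu\le0$ for the whole family.

The first row of the table shows that $\nu$ charges $(0,\infty)$. Let $g=\rho^{-1}\nu|_{(0,\infty)}$. All boundary values are nonnegative, so $\int\Delta_\pi\,dg\le0$ for the whole family. Moreover $\int\rho\,dg\le1$, so Lemma 7a) gives
$$\int_1^\infty x^{-1/2}e^{-\theta^*x}g(dx)<\infty .$$
By Lemma 9, $g(dx)=\gamma e^{\theta x}dx$, and the last display forces $\theta<\theta^*$. For this $\theta$,
$$0\ge\int_0^\infty\Delta_{\pi_{\theta,j}}(x)e^{\theta x}dx=\mathbb EU_\theta(C^K)-\mathbb EU_\theta(C^{\pi_{\theta,j}}).$$
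Letting $j\to\infty$ gives $\mathbb EU_\theta(C^K)\le\mathbb EU_\theta(C^{K^\theta})$. By Lemma 3, $K=K^\theta$, a contradiction. ∎

Off the curve, the ambiguity goes far beyond the last action. Say that an exact match *contains* a policy $\pi$ if, on an event of positive probability decided by a coin toss at time $0$, it follows $\pi$ at times $0,\dots,n-1$.

**Theorem 12 (Exact matches).** Let $K\neq0$ differ from all $K^\theta$, $\theta\le\theta^*$. A policy $\pi$ with $a_n=0$ is contained in some exact match if and only if $\bar F_\pi(x)=O(\bar F_K(x))$ as $x\to\infty$.

*Proof.* If $\pi$ is followed with probability $\eta$, then $\eta\bar F_\pi\le\bar F_K$, since the last action can only add cost. Conversely, the tail condition gives
$$\Delta_\pi\ge-\min(F_K,c\bar F_K)\ge-c'F_K\bar F_K .$$
By (5) and Lemma 7c), some $\hat\pi$ with $a_n=0$ has $\Delta_{\hat\pi}\ge cF_K\bar F_K$. Hence $\eta\Delta_\pi+(1-\eta)\Delta_{\hat\pi}\ge0$ for small $\eta>0$, and Lemma 4 applies to this mixture. ∎

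In the identifiable case, any method that drives the loss to zero recovers the controller.

**Corollary 13.** If $K$ satisfies (iii) and $\mathcal L(\pi_j)\to0$, then under $\pi_j$ we have $a_0\to0$ and $a_t+K_ts_t\to0$ in probability for $t=1,\dots,n$.

*Proof.* Along a subsequence of any subsequence the characteristic functions converge almost everywhere. Testing against Schwartz functions shows that $C^{\pi_j}\to C^K$ in law. Since $|a|^2\le cC$, the laws of $(a,\varepsilon)$ are tight. Under any limit law, $\varepsilon_{t+1}$ is standard normal and independent of $(a_0,\dots,a_t,\varepsilon_1,\dots,\varepsilon_t)$, so this law comes from a policy. The cost is continuous in $(a,\varepsilon)$, so that policy is an exact match and hence equals $K$. ∎

**Remark 14.** The freedom to spend cost at time $n$ is used only in Lemma 4. The equivalence of (ii) and (iii) therefore also holds in the usual formulation with terminal cost $\frac12|s_n|_Q^2$ and no last action. The dominating policy in Theorem 11 is a finite mixture of explicit deterministic policies, but the separation argument does not tell us which mixture.

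## 5. Applications

### 5.1 The Scalar Benchmark

After rescaling the noise, the linear quadratic example of Bäuerle and Vasileiadis (2026) with unrestricted real actions is the case $A=B=Q=N=1$, $T=10$. Recursion (1) becomes
$$K_t^\theta=\frac{P_{t+1}}{1+(1-\theta)P_{t+1}},\qquad P_t=1+K_t^\theta,\qquad P_n=1 .$$
Here $m=k=1$, so the identifiable feedbacks are the $K^\theta$ with $\theta\le\theta^*$. For $T=4$ the equation $\theta P_1=1$ reads $\theta^3-7\theta^2+13\theta-5=0$. This gives $\theta^*\approx0.519$ and the curve in Section 1.1.

The benchmark $K_t\equiv\frac12$ is not on the curve, even after its last gain is set to zero. Indeed, $K^\theta_{n-1}=\frac12$ forces $\theta=0$, and then $K^\theta_{n-2}=\frac35$.

The reported experiments compare actions at the last step. The ambiguity is in fact present at every step. Let $K\neq0$ be any scalar feedback off the curve, and consider its path with $s_1=1$ and $\zeta_t=0$ for $t\ge2$, at $\theta=\theta^*$. The state is nonzero at the first time $t$ with $K_t\ne K_t^*$, so (3) gives $2\theta^*C^K>|\varepsilon|^2$ on this path. Thus the quadratic form $C^K$ has a larger top eigenvalue than $C^*$.

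This remains true if small independent Gaussian noise is added to the actions of $K^*$ at times $0,\dots,n-1$. That noisy policy has a lighter tail than $K$, so Theorem 12 applies to it. Hence *there is an exact match under which $(a_0,s_1,a_1,\dots,a_{n-1},s_n)$ has full support.*

### 5.2 Independent Copies

For $A=B=Q=N=I_d$, all matrices in (1) are multiples of the identity, so $m=d$ and $k=1$. The critical feedback is identifiable and admissible exactly when $d\le2$. Up to truncation, the tail improvement of Lemma 6 is
$$a_t=-K_t^*s_t+\eta\,\frac{S_t^*\dot K_t\,s_t^*}{|s_1|^2},$$
where $\eta>0$ is small and $s_t^*$ is the state that $K^*$ would have produced. As for the James–Stein estimator, its gain to first order in $\eta$ carries the factor $d-2$.

### 5.3 An Example with Threshold Four

Let $d\ge2$, $A=Q=I_d$, $N=1$, and let $B$ be the last unit vector. The matrices $P_t$ are diagonal. By induction in (1), for $t<n$ their first $d-1$ entries are equal and larger than the last one. Worst-case paths therefore stay in the $d-1$ uncontrolled coordinates, on which every $K_t^\theta$ vanishes. So $m=d-1$ and $k=2$, and $K^*$ is identifiable exactly when there are at most four uncontrolled coordinates.

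## 6. Appendix

We use two classical results.

**Tails of quadratic forms** (Zolotarev, 1961). Let $C=\frac12\varepsilon^\top M\varepsilon$, where $M\succeq0$ has largest eigenvalue $1/\lambda>0$ of multiplicity $j$. Then, as $x\to\infty$,
$$\mathbb P(C>x)\sim\frac{\gamma\,(\lambda x)^{j/2-1}e^{-\lambda x}}{\Gamma(j/2)},\qquad\gamma=\lim_{\theta\uparrow\lambda}(1-\theta/\lambda)^{j/2}\,\mathbb Ee^{\theta C}. \tag{6}$$

**The integrated Cauchy equation** (Lau and Rao, 1982). Let $\phi\ge0$ be continuous and not identically zero on $[x_0,\infty)$, and let $p>0$ be continuous on $[0,\infty)$. If $\phi(x)=\int_0^\infty\phi(x+y)p(y)\,dy$ for all $x\geq x_0$, then $\phi(x)=\gamma e^{\theta x}$, where $\theta$ is the unique real solution of $\int_0^\infty e^{\theta y}p(y)\,dy=1$.

### 6.1 The Riccati Recursion

*Proof of Lemma 2.* a) The formula for $P_{t-1}$ in (1) is increasing in $P_t$ and in $\theta$. So the regular set is an open interval containing $(-\infty,0]$, on which each $P_t$ increases with $\theta$. It is bounded above because $P_t\succeq Q$.

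On $[\theta^*/2,\theta^*)$ we have $Q\preceq P_t\preceq(2/\theta^*)I$ and
$$P_{n-1}-P_n\succeq A^\top(Q^{-1}+BN^{-1}B^\top)^{-1}A\succ0 .$$
If $0\prec X\preceq Y-\eta I$ and $Y\preceq bI$, then $X^{-1}\succeq Y^{-1}+\eta b^{-2}I$. Applying this to both inversions in (1), backward induction gives $P_{t-1}-P_t\succeq cI$ uniformly on this interval. Hence $I-\theta P_t\succeq\theta(P_1-P_t)\succeq cI$ for $t\ge2$, and the recursion down to $P_1$ extends smoothly across $\theta^*$.

b) The matrix $I-\theta^*P_1^*$ is a limit of positive definite matrices, and it is singular because $\theta^*$ is not regular. By monotonicity and smoothness, $\delta Q\preceq\theta^*P_1^*-\theta P_1\preceq c\delta I$. So $m$ eigenvalues of $I-\theta P_1$ are of order $\delta$ and the others are of order one.

c) By (1), $NK_t^\theta=B^\top H_{t+1}(A-BK_t^\theta)$ for $1\le t<n$. If $(A-BK_t^\theta)s=0$, then $K_t^\theta s=0$, so $As=0$ and $s=0$. Consequently $K^\theta_{n-1}$ determines $\operatorname{tr}B^\top H_nB$, which is positive and strictly increasing in $\theta$. Differentiating $S_{n-1}K_{n-1}^\theta=B^\top H_nA$ and using $\partial_\theta H_n=H_n^2$ gives (2). ∎

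*Proof of Lemma 3.* Completing squares gives, for $0\le t<n$,
$$|\varepsilon_{t+1}|^2-|\zeta_{t+1}|^2=\theta\big(|s_{t+1}|^2_{P_{t+1}}-|\mu_t|^2_{H_{t+1}}\big),$$
$$|s_t|_Q^2+|a_t|_N^2+|\mu_t|^2_{H_{t+1}}=|s_t|^2_{P_t}+|u_t|^2_{S_t},$$
where the terms in $s_0$ are zero. Summing the second identity yields
$$2(C-X_\theta)=\sum_{t=0}^{n-1}\big(|s_{t+1}|^2_{P_{t+1}}-|\mu_t|^2_{H_{t+1}}\big), \tag{7}$$
and (3) follows. By (3), $Z_\theta^{-1}e^{\theta(C-X_\theta)}$ is the product over $t$ of the likelihood ratios of $\mathcal N(D_{t+1}\mu_t,D_{t+1})$ to $\mathcal N(\mu_t,I)$ at $s_{t+1}$. This proves the claims about $\mathbb P_\theta$ and (4).

For $\theta\ne0$, (4) shows that $\mathbb EU_\theta(C)$ is minimal exactly when $X_\theta=0$ almost surely. For $\theta=0$ and $\mathbb EC<\infty$, (7) gives $\mathbb EC=\frac12\sum_t\operatorname{tr}P_t+\mathbb EX_0$, with the same conclusion. ∎

### 6.2 The Critical Feedback

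Let $\mathcal W\subset\mathbb R^{nd}$ be the space of noise vectors for which $K^*$ produces a worst-case path. It has dimension $m$, and $\varepsilon\mapsto\varepsilon_1$ is injective on it. By (3), $|\varepsilon|^2-2\theta^*C^*$ is a nonnegative quadratic form with kernel $\mathcal W$. Writing $\varepsilon=\xi+z$ with $\xi\in\mathcal W$ and $z\perp\mathcal W$, we obtain, for some $\alpha>0$,
$$\theta^*C^*=\tfrac12|\xi|^2+b(z),\qquad 0\le b(z)\le\tfrac{1-\alpha}2|z|^2, \tag{8}$$
where $b$ is a quadratic form. In particular $\bar F_*(x)\asymp x^{m/2-1}e^{-\theta^*x}$ by (6).

Let $\delta=\theta^*-\theta>0$ be small, and put $J_t=K_t^\theta-K_t^*=-\delta\dot K_t+O(\delta^2)$. Define
$$\bar s_1=D_1^{1/2}\zeta_1,\qquad\bar s_{t+1}=D_{t+1}(A-BK_t^*)\bar s_t+D_{t+1}^{1/2}\zeta_{t+1},\qquad\bar u_t=J_t\bar s_t .$$
These are the variables $s_t$ and $u_t$ of the policy $K^*$, written as functions of $\zeta$. We claim that
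$$|\bar u|\le c\,\delta^{k/2}|\zeta|. \tag{9}$$
Lemma 2 gives $|\bar s|\le c\delta^{-1/2}|\zeta|$, which settles $k=1$. Next, $\bar s_1^\top(I-\theta^*P_1^*)\bar s_1\le|\zeta_1|^2$, and $D_t=D_t^*+O(\delta)$ for $t\ge2$. So $\bar s$ is within $c|\zeta|$ of a worst-case path, which settles $k=2$.

Put $\|u\|^2=\sum_{t=1}^n|u_t|^2_{S_t}$. From (4) and (9),
$$\mathbb Ee^{\theta C^*}=Z_\theta\Big(1+\tfrac\theta2\,\mathbb E_\theta\|\bar u\|^2+O(\delta^{2k})\Big). \tag{10}$$

*Proof of Lemma 10.* Let $F_\pi\ge F_*$, so that $\mathbb Ee^{\theta C^\pi}\le\mathbb Ee^{\theta C^*}$ for $0<\theta<\theta^*$. We work with the measure $\mathbb P_\theta$ of $\pi$. By (4), (10) and $e^y\ge1+y$,
$$\mathbb E|a_0|_N^2+\mathbb E_\theta\|u\|^2\le\mathbb E_\theta\|\bar u\|^2+c\delta^{2k}. \tag{11}$$
Letting $\delta\to0$ gives $a_0=0$, hence $s_1=\bar s_1$.

Put $v_t=a_t+K_t^*s_t$, which does not depend on $\theta$. The state recursion gives $|s-\bar s|\le c|v|$. Since $u_t-\bar u_t=v_t+J_t(s_t-\bar s_t)$, we have $\|u-\bar u\|\asymp|v|$ for small $\delta$. Expand $\|u\|^2$ around $\bar u$ in (11) and use (9). This gives
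$$I_\delta:=\delta^{-k}\,\mathbb E_\theta|v|^2\le c\,\delta^{-k/2}\,\mathbb E_\theta\big[|\zeta||v|\big]+c\delta^k. \tag{12}$$
The quantity $I_\delta$ is finite by (11), so it is bounded by (12) and the Cauchy–Schwarz inequality. By Fatou's lemma,
$$\Lambda:=\mathbb E\big[|v|^2e^{\theta^*(C-X_{\theta^*})}\big]\le\liminf_{\delta\to0}Z_\theta\,\mathbb E_\theta|v|^2\le c\liminf_{\delta\to0}\delta^{k-m/2}I_\delta. \tag{13}$$
If $m<2k$, then $\Lambda=0$, so $v=0$ and we are done.

If $m=2k$, then $\Lambda<\infty$ and it suffices to show $I_\delta\to0$. Let $\Omega_r=\{C>r,\ |v|\le1\}$. For fixed $r$,
$$\mathbb P_\theta(\Omega_r^c)\le e^{\theta^*r}Z_\theta^{-1}+\delta^kI_\delta\to0 .$$
By Hölder's inequality, $\Omega_r^c$ contributes at most $cI_\delta^{1/2}\mathbb P_\theta(\Omega_r^c)^{1/4}\to0$ to the right side of (12). On $\Omega_r$ we use the Cauchy–Schwarz inequality, $\delta^{-k}\asymp Z_\theta$ and $Z_\theta\,d\mathbb P_\theta\le e^{\theta^*C}d\mathbb P$. We obtain
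$$\limsup_{\delta\to0}I_\delta\le c\,\Big(\mathbb E\big[|v|^2e^{\theta^*C};\Omega_r\big]\Big)^{1/2},$$
with $c$ independent of $r$. Since $X_{\theta^*}$ is bounded on $\{|v|\le1\}$ and $\Lambda<\infty$, the right side tends to $0$ as $r\to\infty$. ∎

*Proof of Lemma 6.*

**Step 1: The policy.** For actions $a_0=a_n=0$ and $a_t=-K_t^*s_t+v_t$, $1\le t<n$, the cost is a quadratic form in $(\varepsilon,v)$:
$$C=C^*+G\cdot v+\tfrac12|v|_W^2 .$$
Here $W$ is a constant matrix and $G=(G_1,\dots,G_{n-1})$ is linear in $\varepsilon$. For $\varepsilon\in\mathcal W$, the right side of (3) at $\theta^*$ is $O(|v|^2)$. So $G$ vanishes on $\mathcal W$, that is, $G=G(z)$.

Let $\ell_t(\varepsilon)=S_t^*\dot K_ts_t^*(\varepsilon)$, where $s^*$ is the state process of $K^*$. The linear map $\ell$ is nonzero by (2), and it vanishes on $\mathcal W$ exactly when $k=2$. Choose a linear map $Y:\mathbb R^{nd}\to\mathcal W$ that depends only on $\varepsilon_1$ and is the identity on $\mathcal W$. For $\eta\in(0,1]$ set
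$$v_t=\eta\,\frac{\ell_t(\varepsilon)}{|Y\varepsilon|^2}$$
if this is defined and has norm at most $1$, and $v_t=0$ otherwise. This is a tame policy $\pi$.

**Step 2: Moment identities.** Let $\widehat{\mathbb E}_\theta$ be the expectation under the Gaussian law proportional to $e^{\theta C^*}d\mathbb P$. By (8), $\xi$ and $z$ are independent and centered under it, and $\xi$ has covariance $(\theta^*/\delta)I$ on $\mathcal W$. Let $\widehat{\mathbb E}$ refer to the limiting law of $z$, which is proportional to $e^{b(z)}d\mathbb P$. We claim that
$$\widehat{\mathbb E}_\theta[G_t\mid\mathcal F_t]=-\delta\ell_t+O(\delta^2)s_t^*, \tag{14}$$
where $O(\delta^2)$ is a deterministic matrix.

To see this, perturb $K^*$ by a constant $v_t$ at time $t$ only. By Lemma 3, $\mathbb E[e^{\theta C}\mid\mathcal F_t]$ equals a factor not depending on $v_t$, times
$$\exp\Big(\tfrac\theta2|v_t+J_ts_t^*|^2_{S_t}\Big)\;\mathbb E_\theta\Big[\exp\Big(\tfrac\theta2\sum_{j>t}|J_js_j|^2_{S_j}\Big)\,\Big|\,\mathcal F_t\Big].$$
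The later states are linear in $\mu_t,\zeta_{t+1},\dots,\zeta_n$ with bounded coefficients. So the logarithm of the last factor is a constant plus a quadratic form in $\mu_t$ with coefficients $O(\delta^2)$. Taking the logarithmic derivative at $v_t=0$ gives (14).

Multiply (14) by a linear function $h$ of $\varepsilon_1,\dots,\varepsilon_t$, take expectations and let $\delta\to0$. We get
$$\widehat{\mathbb E}[G_t\,h(z)]=-\theta^*\,\mathbb E[\ell_t(\xi)h(\xi)]. \tag{15}$$
For $k=1$ this yields
$$\widehat{\mathbb E}[G\cdot\ell(z)]=\widehat{\mathbb E}[G\cdot\ell(Yz)]=-\theta^*\,\mathbb E|\ell(\xi)|^2<0. \tag{16}$$
For $k=2$ we have instead
$$\widehat{\mathbb E}[G\cdot\ell(z)]=\widehat{\mathbb E}\big[|Yz|^2\,G\cdot\ell(z)\big]=0,\qquad\widehat{\mathbb E}[b\;G\cdot\ell(z)]=\theta^*\,\widehat{\mathbb E}|\ell(z)|^2>0. \tag{17}$$
Indeed, by (15) the centered Gaussian vector $G_t$ is independent of $(\ell_t(z),Yz)$, which gives the two zeros. For the last identity, compute $\widehat{\mathbb E}_\theta[G\cdot\ell(z)]$ in two ways. By (14) it is $-\delta\,\widehat{\mathbb E}|\ell(z)|^2+O(\delta^2)$. Tilting the limiting law by $e^{-\delta b/\theta^*}$ shows that it is $-(\delta/\theta^*)\widehat{\mathbb E}[b\,G\cdot\ell(z)]+O(\delta^2)$.

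**Step 3: The tail.** Write $\xi=\sqrt{2\tau}\,\omega$. Under $\mathbb P$ the variables $\tau,\omega,z$ are independent, $\omega$ is uniform on the unit sphere of $\mathcal W$, and $\tau$ has density $f(\tau)=\tau^{m/2-1}e^{-\tau}/\Gamma(m/2)$. Put $\psi=\theta^*(C^\pi-C^*)$, so that $|\psi|\le c(1+|z|)$. We estimate
$$\Psi(x)=\mathbb P(\tau+b+\psi>x)-\mathbb P(\tau+b>x).$$

Since $m\ge3$, we have $\mathbb P(\tau>x-y)\le cf(x)e^y$ for $x\ge1$ and $y\ge0$. By (8), the region $|z|>\log x$ therefore contributes at most
$$cf(x)\,\mathbb E\big[e^{b+c|z|};|z|>\log x\big]=o(f(x)x^{-2}).$$

Now fix $\omega$ and $z$ with $|z|\le\log x$, and let $\tilde O$ denote uniform bounds up to powers of $\log x$. For large $x$ the two events can differ only if $\tau\in[x/2,2x]$. There the truncation of $v$ is inactive, and
$$|v|\le c\eta\,x^{-k/2}(1+|z|),\qquad|\psi|\le c\eta\,x^{-k/2}(1+|z|^2),\qquad\partial_\tau\psi=\tilde O(x^{-k/2-1}).$$
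Let $\tau_0=x-b$, and let $\psi_0$ be the value of $\psi$ at $\tau_0$. The first event is $\{\tau>\tau_1\}$ with $\tau_1=\tau_0-\psi_0+\tilde O(x^{-k-1})$. As $|f'|\le cf$ in this range, the conditional difference of probabilities satisfies
$$\int_{\tau_1}^{\tau_0}f\le f(\tau_0)\Big[\eta\theta^*\frac{G\cdot\ell(\varepsilon)}{|Y\varepsilon|^2}+c\eta^2x^{-k}(1+|z|^4)+\tilde O(x^{-k-1})\Big]. \tag{18}$$
Here $c$ does not depend on $\eta$, and $\varepsilon=r\omega+z$ with $r^2=2\tau_0$.

We have $\ell(\varepsilon)=r\ell(\omega)+\ell(z)$ and
$$\frac{r^2}{|Y\varepsilon|^2}=1-\frac{2\,\omega\cdot Yz}{r}+\frac{4(\omega\cdot Yz)^2-|Yz|^2}{r^2}+\tilde O(x^{-3/2}),\qquad\frac{f(\tau_0)}{r^2}=\frac{f(x)e^b}{2x}\Big(1-\frac bx\Big)^{m/2-2}.$$
The vector $\omega$ has mean zero and covariance $I/m$. Hence the average over $\omega$ of $f(\tau_0)\,G\cdot\ell(\varepsilon)/|Y\varepsilon|^2$ equals $f(x)e^b/(2x)$ times
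$$\begin{cases}G\cdot\ell(z)-\frac2m\,G\cdot\ell(Yz)+\tilde O(x^{-1/2}),&k=1,\\[4pt] G\cdot\ell(z)\Big(1+\dfrac{(4/m-1)|Yz|^2-(m-4)b}{2x}\Big)+\tilde O(x^{-3/2}),&k=2.\end{cases}$$

Integrate (18) over $z$. In the polynomial terms the restriction $|z|\le\log x$ can be dropped, with an error $o(f(x)x^{-2})$. By (16) and (17),
$$\Psi(x)\le f(x)\,x^{-k}\big[-c_1(m-2k)\,\eta+c_2\eta^2+o(1)\big],$$
with $c_1,c_2>0$ independent of $\eta$. Since $m>2k$ and $F_\pi(x)-F_*(x)=-\Psi(\theta^*x)$, a small $\eta$ proves the lemma. ∎

### 6.3 Further Proofs

We use two elementary facts. First, $\sqrt C$ is a norm of $(a,\varepsilon)$, hence convex and Lipschitz. Second, $|\varepsilon|^2\le cC$, with a constant that does not depend on the policy. Put $r_t=|(\varepsilon_1,\dots,\varepsilon_t)|$.

*Proof of Lemma 5.* Part a) follows from $|\varepsilon|^2\le cC$.

For b), note that $\mathcal W$ meets the subspace $\{\varepsilon_1=0\}$ only at the origin. By (8) there is $\beta_1>\theta^*$ with $2\beta_1C^*\le|\varepsilon|^2$ on that subspace. So a tame policy satisfies $\sqrt{2\beta_1C}\le|\varepsilon|+c$ on $\{|\varepsilon_1|\le r\}$. It follows that $\mathbb P(C>x,\ |\varepsilon_1|\le r)=O(e^{-\beta x})$ for every $\beta<\beta_1$. By Lemma 2a) we can take $\beta\in(\theta^*,\beta_1)$ with $I-\beta Q\succ0$. ∎

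*Proof of Lemma 7.*

**Step 1: An inner policy.** Under any linear feedback the states $(s_1,\dots,s_n)$ have density $(2\pi)^{-nd/2}$ at the origin. Hence, as $x\downarrow0$,
$$F_K(x)\sim c\,x^{nd/2}\prod_{t=1}^n\det(Q+K_t^\top NK_t)^{-1/2},$$
with $c$ independent of $K$. If $K\ne0$, the inner policy is $a\equiv0$. It has $\Delta\ge cF_K$ near $0$.

If $K=0$, the inner policy takes $a_{n-1}=v:=-|s_{n-1}|^3B^\top As_{n-1}$, and all its other actions are zero. Let $q=\frac12\sum_t|s_t|_Q^2$. On $\{q\le x\}$ we have $|v|=O(x^2)$. So the cost of $v$ removes from this ellipsoid a set of volume $O(x^{nd/2+3})$. On the ellipsoid the density of the states changes by
$$(2\pi)^{-nd/2}\,Bv\cdot(s_n-As_{n-1})+O(x^{7/2}).$$
The term in $s_n$ integrates to zero by symmetry. The other term is a positive multiple of $|s_{n-1}|^3|B^\top As_{n-1}|^2$, whose integral is $cx^{nd/2+5/2}$ with $c>0$. So $\Delta>0$ near $0$.

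**Step 2: An outer policy.** If $K=K^*$, take the policy of Lemma 6, noting that $m/2-1-k\ge-\frac12$.

If $K\ne K^*$, take $K^*$. Under the measure $\mathbb P_\theta$ of $K$, with $\theta>0$, the covariance of $s_t$ is at least $D_t\succeq I$. Hence $\mathbb E_\theta X_\theta\ge c$ for $\theta$ near $\theta^*$. By (4) and (10),
$$\limsup_{\theta\uparrow\theta^*}\ \mathbb Ee^{\theta C^*}\big/\,\mathbb Ee^{\theta C^K}<1 .$$
So the rate $\lambda$ of $C^K$ in (6) is at most $\theta^*$. If $\lambda<\theta^*$, then $\bar F_*/\bar F_K\to0$. If $\lambda=\theta^*$, then by (6) this ratio has the same limit as the ratio in the last display. In both cases, for large $x$,
$$F_*-F_K\ge c\bar F_K\ge c\bar F_*\ge c\,x^{-1/2}e^{-\theta^*x}.$$

**Step 3: Splicing.** Let $\pi_e$ use the inner map $a_t(\varepsilon)$ when $r_t\le1$ and the outer one otherwise. This policy is tame. It agrees with the inner policy for $|\varepsilon|\le1$ and with the outer policy for $|\varepsilon_1|>1$. All claims now follow from Lemma 5. ∎

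*Proof of Lemma 8.* Let $\chi_j(r)=\min\{1,\ j^{-1}\log^+(r/j)\}$, and define $\pi_{\theta,j}$ by
$$a_t=\begin{cases}a_t^K,&r_t\le1/j,\\ (1-\chi_j(r_t))\,a_t^\theta+\chi_j(r_t)\,a_t^*,&r_t>1/j.\end{cases}$$
This policy is tame. It agrees with $K$ for $|\varepsilon|\le1/j$ and with $K^*$ for $|\varepsilon_1|>je^j$. Lemma 5 gives the two claims on distribution functions.

If $\varepsilon_1\ne0$, then $a(\varepsilon)=a^\theta(\varepsilon)$ for large $j$, so it remains to find an integrable bound. We have
$$r_t\,\big|\chi_j(r_t)-\chi_j(|\varepsilon|)\big|\le\frac{r_t}{j}\log\frac{|\varepsilon|}{r_t}\le\frac{|\varepsilon|}{j}.$$
Thus $a(\varepsilon)$ is within $c(1+|\varepsilon|)/j$ of a convex combination of $a^\theta(\varepsilon)$ and $a^*(\varepsilon)$, and
$$\sqrt C\le\max\big(\sqrt{C^{K^\theta}},\sqrt{C^*}\big)+c(1+|\varepsilon|)/j .$$
For $\theta\le0$ this suffices, since $U_\theta(x)\le x$. For $0<\theta<\theta^*$, both quadratic forms in the maximum have finite exponential moments of order $\theta$. So there is $\alpha'>0$ with $2\theta C\le(1-\alpha')|\varepsilon|^2+c$ for all large $j$. Dominated convergence completes the proof. ∎

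*Proof of Lemma 9.* In this proof we abbreviate $K_{n-1}$ to $K$ and $\varepsilon_n$ to $\varepsilon$.

**Step 1: A first-order condition.** Let $U$ be a left-continuous primitive of $g$. It is $O(e^{\beta x})$ at infinity. The function
$$V(x,\mu)=\mathbb E\,U\big(x+\tfrac12|\mu+\varepsilon|_Q^2\big)$$
is finite and continuous for $x>0$, because $I-\beta Q\succ0$ and $U$ has only countably many jumps.

Given a history with $s_{n-1}=s$, let $a=-Ks$ and $\mu=(A-BK)s$, and let $x$ be the cost incurred up to and including time $n-1$. By Fubini's theorem, $\int\Delta_\pi\,dg=\mathbb E[1_\Omega(U(C^K)-U(C^\pi))]$ for a local modification. Since $\Omega$ is arbitrary and $V$ is continuous,
$$V\big(x+a^\top Nv+\tfrac12|v|_N^2,\ \mu+Bv\big)\ge V(x,\mu) \tag{19}$$
for every $v$ and every nonzero history. As $n\ge3$, we may vary $s_1$ while keeping $s$ fixed. So (19) holds for all $s$ and all $x>\frac12(|s|_Q^2+|a|_N^2)$.

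This range is stable under increasing $x$. Hence (19) persists when $U$ is replaced by $\int U(\cdot+y)\varphi(y)\,dy$, for any smooth probability density $\varphi$ with compact support in $(0,1)$. Let $h\ge0$ be the derivative of this smoothed function. It is smooth and $O(e^{\beta x})$ at infinity, and it is nonzero if the support of $\varphi$ is close enough to $0$.

Put $R=\frac12|\varepsilon|_Q^2$. Differentiating (19) at $v=0$ and shifting the Gaussian variable gives
$$\mathbb E\big[h(x+R)\,e^{\mu\cdot\varepsilon}\,(B^\top Q\varepsilon-NKs)\big]=0 .$$
Differentiating in $s$ at $s=0$ gives, for all $x>0$,
$$B^\top Q\;\mathbb E\big[h(x+R)\,\varepsilon\varepsilon^\top\big](A-BK)=\phi(x)\,NK,\qquad\phi(x):=\mathbb Eh(x+R). \tag{20}$$

**Step 2: Solving the equation.** Choose orthonormal coordinates with $Q=\operatorname{diag}(q_i)$. The off-diagonal entries of the expectation in (20) vanish by symmetry. A size-biased $\chi_1^2$ variable is $\chi_3^2$, and $\frac12\chi^2_2$ is standard exponential. Therefore
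$$Q\,\mathbb E\big[h(x+R)\varepsilon\varepsilon^\top\big]=\operatorname{diag}\Big(\int_0^\infty\phi(x+y)e^{-y/q_i}dy\Big).$$
Since $\phi\not\equiv0$, (20) shows that $(A-BK)s=0$ implies $Ks=0$, and hence $s=0$. Multiply (20) on the right by $(A-BK)^{-1}B$ and take traces:
$$\int_0^\infty\phi(x+y)\sum_{i=1}^d(BB^\top)_{ii}\,e^{-y/q_i}\,dy=\kappa\,\phi(x),\qquad\kappa=\operatorname{tr}\big(NK(A-BK)^{-1}B\big).$$
The kernel is strictly positive because $B\ne0$, so $\kappa>0$. By the theorem of Lau and Rao, applied for every small $x_0>0$, $\phi$ is a multiple of $e^{\theta x}$. The exponent $\theta$ does not depend on $\varphi$, and $\theta\le\beta$.

It remains to recover $h$. Let $R'$ be an independent copy of $R$. Then $R+R'$ has the law of $\sum_iq_i\tau_i$, with independent standard exponential variables $\tau_i$. The operator $1-q_i\partial_x$ inverts averaging over the shift $q_i\tau_i$. Thus
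$$h(x)=\prod_{i=1}^d(1-q_i\partial_x)\;\mathbb E\phi(x+R')$$
is also a multiple of $e^{\theta x}$. As $\varphi$ concentrates at $0$, the measures $h(x)\,dx$ converge vaguely to $g$. Hence $g(dx)=\gamma e^{\theta x}dx$, and $\gamma>0$ because $g\neq0$. ∎
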